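# An Entropy Law for Model Collapse in Softmax Networks, and How Co-Evolution Breaks It

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models retrained on their own samples tend to lose diversity. Rates for this loss are known mainly for categorical, Gaussian and other fixed-feature models. We prove a finite-sample law for every smooth network with a softmax output, including networks that learn their features by gradient flow. When such a network is retrained on \(N\) of its own outputs for fixed prompts, its expected entropy falls by at least \((1-\varepsilon)D/(2N)\) per generation, where \(D\) is its effective number of parameters. The constant \(1/2\) is optimal.

We then show that co-evolution can break this law. We construct a text model and an image model with shared weights that retain their initial distribution for a time exponential in the number of weights, with no real data and no regularization. For networks of exponential families that share data, we give an exact criterion separating polynomial from exponential collapse times. Finally, a number of real samples roughly proportional to the parameter count preserves entropy, with only logarithmic dependence on the amount of synthetic data.

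## 1 Introduction

Synthetic content is becoming part of the data on which generative models are trained. Repeated training on such content can reduce diversity, a phenomenon called model collapse [2, 3]. Gao and Li [1] extended its study to *co-evolving* models. They analyzed a multinomial text model coupled to a conditional Gaussian image model, and found that interaction accelerates collapse and that external data prevents it.

Their analysis, like most quantitative work on collapse, uses an explicit formula for the retrained model. A neural network has no such formula. Its loss is nonconvex, its features change between generations, and its output probabilities need not be martingales. Three questions follow. (i) *Does a network of arbitrary architecture collapse, and what sets the rate?* (ii) *Must interacting models collapse on the same time scale, or can a closed system protect itself?* (iii) *How much real data preserves diversity?*

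We approach these questions by comparing the entropy of a model with its training loss. A softmax network trained to convergence makes the two equal. Whatever it gains by fitting sampling noise is therefore subtracted from its entropy.

### 1.1 Contributions

(i) *We prove a sharp collapse law for arbitrary softmax networks.* The effective dimensions of all generations together are bounded in expectation by about \(2N\) times the initial entropy (Theorem 3.1). We assume no convexity, identifiability, bound on the weights, or lower bound on the Fisher information.

(ii) *We show that co-evolution can delay collapse exponentially.* One mechanism is weight sharing in a log-linear autoregressive model (Theorem 4.1). Thus no collapse bound polynomial in model size and sample size holds for all softmax language models. A second mechanism is data sharing between models with different features, which we characterize exactly (Theorem 5.1).

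(iii) *We bound the amount of real data needed.* With \(m\) real samples per generation, the long-run entropy deficit is at most the capacity of the model divided by \(m\). This extends to networks of heterogeneous models (Theorem 6.1). Conversely, the losses in diversity and fidelity add up to at least about \(D/(2m)\) when most of the data is synthetic (Theorem 6.2).

### 1.2 Notations

Logarithms are natural. We write \(|\cdot|\) for the Euclidean norm, \(\|\cdot\|\) for the operator norm of a matrix or tensor, and \(\preceq\) for the Loewner order. For a distribution \(p\) and a function \(f\), we write \(p(f)=\sum_xp(x)f(x)\). For \(A\succeq0\) and \(\gamma>0\), the effective dimension [18] is
\[
\dim_\gamma A=\operatorname{tr}\big(A(A+\gamma I)^{-1}\big).
\]
It satisfies \(\operatorname{tr}A/(\operatorname{tr}A+\gamma)\le\dim_\gamma A\le\operatorname{tr}A/\gamma\). All selection rules are assumed measurable.

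## 2 Problem Setup: Softmax Networks and Diagnostic Measures

### 2.1 The Model

Let \(\mathcal X\) be a finite output set and let \(c_1,\dots,c_N\) be fixed prompts, possibly repeated. A *softmax network* with weights \(\theta=(w,u)\in\mathbb R^k\) is
\[
p_\theta(x\mid c)\propto\exp\big(w\cdot\phi_u(c,x)\big),
\]
where the feature map \(\phi_u\) is any \(C^3\) function of the hidden weights \(u\). Examples include deep classifiers, transformers predicting the next token on fixed contexts, and energy-based models of whole images or texts. Taking all prompts equal gives unconditional generation.

We measure diversity by the average entropy
\[
H(\theta)=\frac1N\sum_{i=1}^NH\big(p_\theta(\cdot\mid c_i)\big),\qquad H_t=H(\theta_t).
\]

### 2.2 The Retraining Procedure

In generation \(t\), draw independent outputs \(X_i\sim p_{\theta_t}(\cdot\mid c_i)\) and form the loss
\[
L_t(\theta)=-\frac1N\sum_{i=1}^N\log p_\theta(X_i\mid c_i).
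\]
Fix tolerances \(\eta_t\ge0\) with \(\eta:=2\sum_t\eta_t<\infty\). The next weights may be chosen by any rule satisfying
\[
H(\theta_{t+1})\le L_t(\theta_{t+1})+\eta_t, \tag{T1}
\]
\[
L_t(\theta_{t+1})\le L_t^\flat+\eta_t. \tag{T2}
\]
We consider two choices of the benchmark \(L_t^\flat\).

- **Last layer:** \(L_t^\flat=\inf_wL_t(w,u_t)\).
- **All weights:** \(L_t^\flat\) is the limiting loss of the gradient flow \(\dot\theta=-\nabla L_t(\theta)\) started at \(\theta_t\).

Condition (T1) is a consequence of ordinary training. Direct differentiation gives
\[
w\cdot\nabla_wL_t(\theta)=L_t(\theta)-H(\theta), \tag{1}
\]
so it holds at every stationary point. Convergence of the weights is not needed either.

**Proposition 2.1 (Gradient flow calibrates entropy).** *For every sample and starting point, the gradient flow of \(L_t\) exists for all time. If \(\eta_t>0\), it satisfies (T1) at arbitrarily late times.*

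Plain gradient flow, stopped at a suitable late time, therefore satisfies both conditions with the all-weights benchmark. Flow started from a near-optimal refit of the last layer satisfies them with the last-layer benchmark. Flow started from a near-global minimizer satisfies them with both.

### 2.3 Effective Number of Parameters

Fix \(\varepsilon\in(0,1)\). Let \(A(\theta)\) be the covariance of \(\phi_u(c_i,X)\) under \(p_\theta(\cdot\mid c_i)\), averaged over \(i\). Let \(B_1=B_1(\theta)>0\) bound the diameter of each set \(\phi_u(c_i,\mathcal X)\). Define
\[
D^{\rm last}(\theta)=\dim_{\gamma_1}A(\theta),\qquad \gamma_1=\frac{B_1^2}{\varepsilon N}.
\]

Let \(F(\theta)\) be the Fisher information of all the weights, averaged over prompts. Choose \(B_2=B_2(\theta)>0\) such that \(\|\nabla^j\log p_{\theta'}(x\mid c_i)\|\le B_2^j\) for \(j=1,2,3\), all \(i,x\), and all \(|\theta'-\theta|\le1/B_2\). Such a number always exists. Define
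\[
D^{\rm all}(\theta)=\dim_{\gamma_2}F(\theta),\qquad \gamma_2=\frac{8B_2^2}{\sqrt\varepsilon}\Big(\frac{\log(2ek)}N\Big)^{1/4},
\]
with the convention that values below \(1/2\) are replaced by \(0\).

If \(\theta\) is fixed and the prompts are replicated so that \(N\to\infty\), these quantities tend to the ranks of \(A\) and \(F\). The second counts all weights but needs a large sample to do so. The first remains informative when the size of the last layer is proportional to \(N\).

## 3 Collapse of an Isolated Network

Write \(D_t\) for \(D^{\rm last}(\theta_t)\) or \(D^{\rm all}(\theta_t)\), according to the benchmark in (T2).

**Theorem 3.1 (Entropy law for softmax networks).** *For every softmax network, every \(N\), and every retraining rule satisfying (T1) and (T2),*
\[
\mathbb E[H_{t+1}\mid\theta_0,\dots,\theta_t]\le H_t-(1-\varepsilon)\frac{D_t}{2N}+2\eta_t. \tag{2}
\]
*Consequently, \(H_t\) converges almost surely, \(D_t\to0\) almost surely, and*
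\[
\sum_{t=0}^\infty\mathbb E[D_t]\le\frac{2N(H_0+\eta)}{1-\varepsilon}. \tag{3}
\]
*The constant \(1/2\) in (2) cannot be increased, for any number of weights \(k\).*

All proofs are given in Appendix B. Inequality (3) says that the initial entropy is a budget, and each effective parameter spends about \(1/(2N)\) of it per generation. Learning new features does not replenish the budget.

**Corollary 3.2 (Time to collapse).**

*(a) For every \(\kappa>0\), the expected number of generations with \(D_t\ge\kappa\) is at most \(2N(H_0+\eta)/((1-\varepsilon)\kappa)\).*

*(b) Under the last-layer benchmark with \(B_1=1\), we have \(\operatorname{tr}A(\theta_t)\to0\) almost surely. The expected number of generations with \(\operatorname{tr}A(\theta_t)\ge2/N\) is at most \(8N(H_0+\eta)\).*

The quantity \(2\operatorname{tr}A\) is the mean squared distance between the features of two independent outputs for the same prompt. If distinct outputs have features at least \(\delta\) apart, the diversity measure \(1-\sum_xp(x)^2\) of [1], averaged over prompts, is at most \(2\operatorname{tr}A/\delta^2\). The network then becomes deterministic in the limit.

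Part (a) identifies the time scale as the number of samples *per effective parameter*. Enlarging the data set does not slow the loss of entropy if the effective dimension grows in proportion.

## 4 Exponential Delay of Collapse Through Shared Weights

Theorem 3.1 holds the prompts fixed. In a co-evolving system, one model generates the prompts of the other. An autoregressive language model likewise generates its own contexts. We show that this changes the answer.

Fix integers \(k\ge2\) and \(q\ge1\), and put \(Q=kq\) and \(n=Q^9\). All tokens take values in \(\{\pm1\}\). Both models use the same weights \(\theta\in\mathbb R^k\).

The **text model** generates \(3Q\) independent tokens \(y_{iab}\), with \(i\le k\), \(a\le q\), \(b\le3\), according to
\[
p_\theta(y_{iab})\propto\exp(\theta_iy_{iab}).
\]
The **image model** then generates \(n\) conditionally independent tokens according to
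\[
p_\theta(z_j\mid y)\propto\exp\Big(z_j\frac{\theta\cdot\psi(y)}{\sqrt n}\Big),\qquad
\psi_i(y)=\sum_{a=1}^q(4y_{ia1}y_{ia2}y_{ia3}-y_{ia1}).
\]
Together they form a log-linear autoregressive model of length \(\ell=3Q+n\), with features of norm at most one. In each generation, we draw \(N\) sequences from \(p_{\theta_t}\) and let \(\theta_{t+1}\) maximize their likelihood over all of \(\mathbb R^k\). The log-likelihood is strictly concave.

**Theorem 4.1 (Exponential lifetime under shared weights).** *There are absolute constants \(c,C>0\) and \(r_0\in(0,1/5)\) with the following property. Let \(0<r\le r_0\), \(q\ge C/r^2\) and \(N\ge\ell^C\). For each of the \(2^k\) initial weights with \(\tanh\theta_{0,i}=\pm1/2\), and every \(T\),*
\[
\mathbb P\big(\theta_t\text{ exists and }|\theta_t-\theta_0|\le r\text{ for all }t\le T\big)\ge1-2\Big(1+\frac TN\Big)e^{-ckqr^2}.
\]
*On this event, \(\mathrm{KL}(p_{\theta_0}\|p_{\theta_t})\le9qr^2\), and every text token has mean in \((-2/3,2/3)\).*

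Take \(r\) and \(q\) to be constants. The sequence length and the required sample size are then polynomial in \(k\). Yet for \(Ne^{\Omega(k)}\) generations, the distribution of the whole sequence stays within a constant KL divergence of its starting point. The same architecture preserves each of \(2^k\) distributions, so it retains information as well as diversity.

The text model trained alone behaves very differently. The mean \(\mu_i\) of its tokens is replaced by an average of \(3qN\) tokens, so \(\mathbb E[1-\mu_i^2]\) is multiplied by \(1-1/(3qN)\) in each generation. Most of its diversity is gone after \(O(N)\) generations.

The mechanism is a bias of maximum likelihood. The image tokens measure \(\theta\) in the direction \(\psi(y)\), which is correlated with the sampling error in the text. This correlation produces an inward drift that approaches twice the outward drift caused by noise.

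## 5 Polynomial or Exponential Collapse Through Shared Data

We next consider finitely many unconditional models that exchange samples. Model \(j\) has a fixed linear feature space \(V_j\subseteq\mathbb R^{\mathcal X}\) containing the constants. Its class is the closure of \(\{p\propto e^f:f\in V_j\}\).

Let \(W\) be an irreducible, aperiodic stochastic matrix. In each generation, model \(j\) is refitted by maximum likelihood to \(N\) samples from \(\sum_lW_{jl}p_{l,t}\). All samples are independent given the past.

A *\(V_j\)-face* is a nonempty zero set of a nonnegative function in \(V_j\). A *common face* is a set that is a \(V_j\)-face for every \(j\). We call a common face \(G\) *rigid* if \(\bigcap_j(V_j|_G)\) contains only constants. On a rigid set, the models have no nonconstant feature in common.

**Theorem 5.1 (Collapse dichotomy for networks of models).** *Fix the spaces \(V_j\) and the matrix \(W\).*

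*(a) There is \(C\) such that, for large \(N\) and every initial state, the expected time until all models are supported on one rigid set is at most \(N^C\).*

*(b) Let \(G\) be rigid, let \(\delta>0\), and start every model at the uniform distribution on \(G\). There is \(c>0\) such that, for large \(N\), with probability at least \(1-e^{-cN}\), all models stay within total variation \(\delta\) of that distribution for \(e^{cN}\) generations.*

*Hence the system collapses to a single output in polynomial expected time from every initial state if and only if every rigid set is a singleton.*

The criterion does not depend on \(W\). For example, take \(\mathcal X=\{0,1,2\}\), \(V_1=\operatorname{span}(1,x)\) and \(V_2=\operatorname{span}(1,x^2)\). Either model alone collapses in polynomial time. For the pair, \(\mathcal X\) is rigid, and collapse from the uniform distribution takes exponential time. Unlike Theorem 4.1, this result protects only uniform distributions.

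## 6 Stabilization by Real Data

We now supply fresh samples from a real distribution \(p^*\) with entropy \(H^*\). Models in this section are unconditional.

### 6.1 How Much Real Data Suffices

Let model \(j\) range over an arbitrary class \(\mathcal Q_j\). In each generation it receives \(m_j\) real samples and \(n_{jl}\) samples from model \(l\), for a total of \(N_j\) samples, independent given the past. Put \(W_{jl}=n_{jl}/N_j\). We assume the reverse of (T1):
\[
\text{the entropy of each retrained model is at least its training loss.}\tag{T3}
\]
By (1), this holds for a softmax network at any stationary point, with or without weight decay. It also holds at any local minimizer over a ball of weights centered at the origin.

We measure capacity by Shtarkov's minimax regret [19],
\[
R_j=\log\sum_{x\in\mathcal X^{N_j}}\ \sup_{p\in\mathcal Q_j}\prod_{i=1}^{N_j}p(x_i).
\]
For \(k\) weights in a ball of radius \(B\) and a \(\Lambda\)-Lipschitz log-likelihood, covering the ball at scale \(1/(\Lambda N_j)\) gives \(R_j\le1+k\log(1+2B\Lambda N_j)\).

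**Theorem 6.1 (Preservation of diversity under real-data injection).** *Suppose that every model receives real data directly or through a chain of other models. Let \(e_t\) be the vector with entries \(H^*-\mathbb E[H(p_{j,t})]\). Then, entrywise,*
\[
e_t\le W^te_0+(I-W)^{-1}(R_j/N_j)_j.
\]
*In particular, a single model with \(m\) real samples among \(N\) satisfies*
\[
H^*-\mathbb E[H_t]\le(1-m/N)^t(H^*-H_0)+R/m.
\]

Thus the number of real samples is what matters, and their share of the data may tend to zero. The bound is sharp up to a logarithm: a model of \(k\) independent bits has \(R\le k\log(N+1)\), and its limiting deficit for uniform \(p^*\) is at least \(k/(4m+2)\) (Appendix B.4).

### 6.2 How Much Real Data Is Necessary

**Theorem 6.2 (Unavoidable loss of diversity or fidelity).** *Retrain a softmax network on \(m\ge1\) real samples and \(N-m\) of its own, under (T1) and the last-layer version of (T2). With \(\alpha=m/N\),*
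\[
\frac1T\sum_{t<T}\mathbb E\big[\mathrm{KL}(p^*\|p_{\theta_t})+H^*-H_t\big]\ge\frac{(1-\varepsilon)(1-\alpha)}{2m}\cdot\frac1T\sum_{t<T}\mathbb E[D_t]-\frac{H_0+\eta}{\alpha T}.
\]

When most data is synthetic, a network that keeps \(D\) effective parameters needs \(m\) of order at least \(D/\delta\) to hold both losses below \(\delta\).

## 7 Related Work

### 7.1 Empirical studies

Loss of diversity under recursive training has been observed for images and text [2, 3, 4]. Sumit et al. [5] study how self-training changes the confidence of a language model. Braverman et al. [6] and Cao et al. [7] document that the entropy of autoregressive generations can exceed the log loss. This kind of gap is what prevents (T1) from extending to freely generated sequences.

### 7.2 Theoretical studies

Suresh et al. [8] obtain collapse rates for discrete and Gaussian models, and Gao and Li [1] couple the two. Schaeffer et al. [9] recall the classical Wright–Fisher collapse time, proportional to sample size times entropy. Huang et al. [10] relate an expected decrease in entropy to zero-mean noise in training updates.

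The closest predecessor of Theorem 3.1 is the work of Jangjoo, Marsili and Roudi [11]. For exponential families, they derive collapse from the martingale property of sufficient statistics. In a diffusion approximation, they find that entropy falls at a rate proportional to the dimension and that a few real samples can prevent collapse. Our Theorems 3.1, 6.1 and 6.2 hold at finite sample size and allow the features to be learned. The proof of Theorem 5.1(a) uses a network version of their martingale.

Bertrand et al. [12] prove local stability with real data. Barzilai and Shamir [13] treat accumulating data, and Xu et al. [14] treat growing sample sizes. Marchi et al. [15] bound the required share of real data in a categorical model with temperature distortion. For interacting models, Wu et al. [16] characterize collapse, defined by a risk ratio, through the interaction graph. Wei et al. [17] study local stability of population dynamics with real data. Theorems 4.1 and 5.1 instead concern the lifetime of closed systems at finite sample size.

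### 7.3 Comparison with classical likelihood theory

The gain \(D/(2N)\) is a finite-sample, one-sided counterpart of Wilks' theorem [20]. The fact that fitting a global temperature equates entropy and log loss is known; see [6]. The bias expansion in Appendix B.2 is that of Cox and Snell [21], for which we prove the needed error bounds. The construction in Section 4 is motivated by the bias of adaptively collected data [22, 23].

## 8 Conclusion

A softmax network retrained on its own outputs for fixed prompts loses entropy at a rate set by its effective dimension, whatever its architecture. Co-evolving models can escape this time scale by sharing weights or by using incompatible features. Real data preserves entropy once its amount is large compared with the capacity of the model.

The results have limits. Theorem 3.1 covers regularization and early stopping only to the extent that they fit within the tolerances. Theorem 4.1 is a constructed example and does not describe typical transformers. Theorem 6.1 controls entropy but not fidelity. Whether practical autoregressive models exhibit the restoring bias of Section 4 remains open.

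---

**Roadmap.** Appendix A states two background results. Appendix B contains the proofs, in the order of the main text.

## A Mathematical Background

### A.1 The Matrix Hoeffding Inequality

Let \(Y_1,\dots,Y_N\) be independent, centered, symmetric \(k\times k\) matrices with \(\|Y_i\|\le2\), and put \(\omega=\|N^{-1}\sum_iY_i\|\). Then \(\mathbb P(\omega\ge x)\le2ke^{-Nx^2/32}\) [24, Theorem 1.3]. Integration gives
\[
\mathbb E[\omega^2]\le32\log(2ek)/N. \tag{4}
\]

### A.2 Maximum Likelihood in Closed Exponential Families

We use the following facts about the classes in Section 5 [25, Chapter 9]. For every distribution \(r\) on \(\mathcal X\), the function \(p\mapsto r(\log p)\) has a unique maximizer \(\Pi_jr\) in class \(j\). It has three properties:

- \((\Pi_jr)(f)=r(f)\) for all \(f\in V_j\).
- Its support is the smallest \(V_j\)-face containing the support of \(r\).
- On its support, \(\log\Pi_jr\) agrees with a function in \(V_j\).

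## B Proofs of Theorems

### B.1 Proofs of Results in Sections 2 and 3

**Proof of Proposition 2.1.** Let \(L(s)\) be the loss at flow time \(s\). It is nonnegative and \(L'=-|\dot\theta|^2\). By Cauchy–Schwarz,
\[
|\theta(s)-\theta(s_0)|^2\le(s-s_0)\big(L(s_0)-L(s)\big).
\]
This rules out blow-up in finite time. Dividing by \(s\) and letting first \(s\) and then \(s_0\) tend to infinity shows that \(|\theta(s)|^2=o(s)\).

By (1), \(\frac{d}{ds}|w|^2=2(H-L)\). If \(H-L>\eta_t\) at all late times, then \(|w|^2\) grows at least linearly, a contradiction. ∎

The next two lemmas bound the gain over the current weights \(\theta=(w,u)\). We drop the index \(t\). The first lemma allows some samples to come from other sources, as needed in Section 6.

**Lemma B.1 (Gain from the last layer).** *Let the \(X_i\) be independent, with \(X_i\sim p_\theta(\cdot\mid c_i)\) for \(i\) in a set \(O\). Let \(A_O\) be the sum of the feature covariances over \(i\in O\), divided by \(N\). Then*
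\[
\mathbb E\big[L(\theta)-\inf_{w'}L(w',u)\big]\ge\frac{1-\varepsilon}{2N}\operatorname{tr}\big(A_O(A+\gamma_1I)^{-1}\big).
\]

*Proof.* Rescale so that \(B_1=1\). Let \(s_i(x)\) be \(\phi_u(c_i,x)\) minus its mean under the model, so that \(|s_i|\le1\). Put
\[
M=(A+\gamma_1I)^{-1},\qquad\mu=\frac1N\sum_{i\in O}Ms_i(X_i).
\]
Replacing \(w\) by \(w+\mu\) lowers the loss by
\[
\frac1N\sum_j\mu\cdot s_j(X_j)-\frac1N\sum_j\log\sum_xp_\theta(x\mid c_j)e^{\mu\cdot s_j(x)}. \tag{5}
\]
By independence, the first term has expectation \(\operatorname{tr}(A_OM)/N\).

Fix \(j\) and \(x\). The variable \(\mu\cdot s_j(x)\) is a sum of independent centered terms, each bounded by \(1/(\gamma_1N)=\varepsilon\). Since \(A_O\preceq A\), its variance satisfies
\[
v_j(x)=\frac{s_j(x)^\top MA_OMs_j(x)}N\le\frac1{4\gamma_1N}=\frac\varepsilon4.
\]
We use \(e^a\le1+a+(1+\varepsilon/2)a^2/2\) for \(|a|\le\varepsilon\), and then \(e^a\le1+a+a^2\) for \(0\le a\le3\varepsilon/16\). These give
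\[
\mathbb E\,e^{\mu\cdot s_j(x)}\le e^{(1+\varepsilon/2)v_j(x)/2}\le1+(1+\varepsilon)v_j(x)/2.
\]
By Jensen's inequality and \(\log(1+a)\le a\), the term subtracted in (5) has expectation at most
\[
\frac{1+\varepsilon}{2N}\operatorname{tr}(A_OMAM)\le\frac{1+\varepsilon}{2N}\operatorname{tr}(A_OM).
\]
Subtracting proves the lemma. ∎

**Lemma B.2 (Gain from gradient flow).** *If all samples come from the model, the all-weights benchmark satisfies \(\mathbb E[L(\theta)-L^\flat]\ge(1-\varepsilon)D^{\rm all}(\theta)/(2N)\).*

*Proof.* Rescale the weights so that \(B_2=1\). This changes only the speed of the flow. Write \(\gamma=\gamma_2\) and \(D=D^{\rm all}(\theta)\). The gain is nonnegative, so we may assume \(D\ge1/2\). Since \(\operatorname{tr}F\le1\), we have \(D\le1/\gamma\) and hence \(\gamma\le2\). Also \(\gamma N\ge8\). Define
\[
G(\lambda)=L(\theta)-L(\theta+\lambda),\quad \hat s=\nabla G(0),\quad \omega=\|\nabla^2G(0)+F\|,
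\]
and put \(M=(F+\gamma I)^{-1}\) and \(\mu=M\hat s\). Along the flow \(\dot\lambda=\nabla G(\lambda)\) from \(0\), the value of \(G\) increases to \(G_\infty=L(\theta)-L^\flat\).

We first prove the deterministic bound
\[
G_\infty\ge\mu\cdot\hat s-\tfrac12\mu^\top F\mu-(\omega+4|\mu|)|\mu|^2. \tag{6}
\]
If \(|\mu|>1/2\), the right side is negative because \(|\hat s|\le1\). Otherwise, the ball \(|\lambda-\mu|\le|\mu|\) lies in the unit ball, and on it \(\nabla^2G\preceq\kappa I\) with \(\kappa=\omega+2|\mu|\). The flow starts in this ball. While it is there,
\[
\frac d{ds}\frac{|\lambda-\mu|^2}2=\nabla G(\lambda)\cdot(\lambda-\mu)\le G_\infty-G(\mu)+\frac\kappa2|\mu|^2.
\]
If the right side were negative, the flow would stay in the ball and \(|\lambda-\mu|^2\) would decrease at a fixed rate forever. Therefore \(G_\infty\ge G(\mu)-\kappa|\mu|^2/2\). Taylor's theorem gives
\[
G(\mu)\ge\mu\cdot\hat s-\tfrac12\mu^\top F\mu-\tfrac12\omega|\mu|^2-\tfrac16|\mu|^3,
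\]
and (6) follows.

We now take expectations. Since \(\hat s\) is centered with covariance \(F/N\),
\[
\mathbb E\big[\mu\cdot\hat s-\tfrac12\mu^\top F\mu\big]=\frac DN-\frac{\operatorname{tr}(MFMF)}{2N}\ge\frac D{2N}.
\]
The vector \(\mu\) is a sum of independent centered vectors of norm at most \(1/(\gamma N)\). Thus
\[
\sigma^2:=\mathbb E|\mu|^2\le\frac D{\gamma N}\le\frac1{\gamma^2N},\qquad
\mathbb E|\mu|^4\le3\sigma^4+\frac{\sigma^2}{(\gamma N)^2}\le\frac{4D^2}{(\gamma N)^2},
\]
where the last step uses \(D\gamma N\ge1\). Since \(\mathbb E\nabla^2G(0)=-F\), inequality (4) applies to \(\omega\). By Cauchy–Schwarz and \(\gamma\le2\),
\[
\mathbb E\big[(\omega+4|\mu|)|\mu|^2\big]
\le\Big(\sqrt{\frac{32\log(2ek)}N}+\frac4{\gamma\sqrt N}\Big)\frac{2D}{\gamma N}
\le\frac{32D\sqrt{\log(2ek)}}{\gamma^2N^{3/2}}=\frac{\varepsilon D}{2N}.
\]
Substituting in (6) completes the proof. ∎

**Proof of Theorem 3.1.** Conditions (T1) and (T2) give
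\[
H_{t+1}\le L_t(\theta_t)-\big(L_t(\theta_t)-L_t^\flat\big)+2\eta_t.
\]
Given the past, \(L_t(\theta_t)\) has expectation \(H_t\). Lemma B.1 with \(O=\{1,\dots,N\}\), or Lemma B.2, now proves (2). Hence \(H_t+2\sum_{s\ge t}\eta_s\) is a nonnegative supermartingale and converges almost surely. Summing (2) proves (3), which implies \(\sum_tD_t<\infty\) almost surely.

For sharpness, take \(k\) independent bits with one weight each, starting from the uniform distribution. Both effective dimensions tend to \(k\) as \(N\to\infty\). Maximum likelihood replaces the mean of each bit by its sample mean \(\hat\mu\). The cases \(\hat\mu=\pm1\) can be approximated to any tolerance. The entropy of a bit falls by \(\hat\mu^2/2+O(\hat\mu^4)\), so the expected total decrease is \(k/(2N)+O(k/N^2)\). ∎

**Proof of Corollary 3.2.** Part (a) follows from (3) and \(\mathbf 1\{D_t\ge\kappa\}\le D_t/\kappa\). For (b), take \(\varepsilon=1/2\). Then \(D_t\ge\operatorname{tr}A/(\operatorname{tr}A+2/N)\). Use \(D_t\to0\), and apply (a) with \(\kappa=1/2\). ∎

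### B.2 Proof of the Theorem in Section 4

**Proof of Theorem 4.1.** All implied constants are absolute. We construct a function \(V\) that is large at distance \(r\) from \(\theta_0\) and whose expectation grows slowly.

*Step 1: the Lyapunov function.* Let \(h(a)\) and \(v(a)\) be the mean and variance of \(4y_1y_2y_3-y_1\) for independent tokens with weight \(a\). Then \(h(a)=4\tanh^3a-\tanh a\) and \(v\le25\). At the two points with \(\tanh a=\pm1/2\), we have \(h=0\), \(h'=3/2\) and \(v=15\).

Choose \(r_0<1/5\) so that \(1\le h'\le2\) within distance \(2r_0\) of these points. We work in the ball \(|\theta-\theta_0|\le2r_0\), where every \(|\theta_i|<1\). Define
\[
U(\theta)=q\sum_i\int_{\theta_{0,i}}^{\theta_i}h(a)\,da,\qquad g=\nabla U=\mathbb E_\theta\psi,\qquad\Gamma=\nabla^2U.
\]
The matrix \(\Gamma\) is diagonal, and
\[
qI\preceq\Gamma\preceq2qI,\qquad\tfrac q2|\theta-\theta_0|^2\le U\le q|\theta-\theta_0|^2. \tag{7}
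\]
Put \(\beta=k/600\) and \(V=e^{\beta U}\).

For one sequence, let \(s=\nabla\log p_\theta\), \(J=-\nabla^2\log p_\theta\) and \(K=-\nabla^3\log p_\theta\). Explicitly,
\[
J=3q\operatorname{diag}(\operatorname{sech}^2\theta_i)+\operatorname{sech}^2\Big(\frac{\theta\cdot\psi}{\sqrt n}\Big)\psi\psi^\top. \tag{8}
\]
Let \(F=\mathbb EJ=\mathbb E[ss^\top]\) and \(\bar K=\mathbb EK\). Since \(3\operatorname{sech}^21>1\), we have \(F\succeq qI\). Writing \(\bar K[P]_i=\sum_{j,l}\bar K_{ijl}P_{jl}\), define
\[
b=-F^{-1}\Big(\mathbb E[JF^{-1}s]+\tfrac12\bar K[F^{-1}]\Big),\qquad
\mathcal Lf=b\cdot\nabla f+\tfrac12\operatorname{tr}(F^{-1}\nabla^2f).
\]
Step 3 shows that \(\mathcal LV/N\) approximates the expected change of \(V\) in one generation.

*Step 2: the drift points inward.* The matrix \(J\) depends only on \(y\), and the image score is centered given \(y\). We may therefore replace \(s\) in the formula for \(b\) by the text score \(s^y\).

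Let \(J^0\) be (8) with the factor \(\operatorname{sech}^2(\theta\cdot\psi/\sqrt n)\) replaced by \(1\). Let \(K^0=\nabla J^0\) and \(M=(\mathbb EJ^0)^{-1}\). The quantities \(|\psi|\), \(|\theta\cdot\psi|\), \(|s^y|\) and \(|g|\) are all \(O(Q)\). Since \(|1-\operatorname{sech}^2a|\le a^2\) and \(|(\operatorname{sech}^2)'(a)|\le2|a|\), each of \(\|J-J^0\|\), \(\|K-K^0\|\) and \(\|F^{-1}-M\|\) is \(O(Q^4/n)\).

As \(\|J^0\|=O(Q^2)\), replacing \((J,\bar K,F^{-1})\) by \((J^0,K^0,M)\) changes \(b\) by \(O(Q^7/n)\). It changes \(\mathcal LU\) and \(g^\top F^{-1}g\) by \(O(Q^8/n)=O(1/Q)\).

The coordinates of \(\psi\) are independent. Hence
\[
\mathbb EJ^0=S+gg^\top,\qquad S=q\operatorname{diag}\big(3\operatorname{sech}^2\theta_i+v(\theta_i)\big),\qquad qI\preceq S\preceq28qI.
\]
Put \(\rho=g^\top S^{-1}g\) and \(\tau=\operatorname{tr}(M\Gamma)\). Then \(Mg=S^{-1}g/(1+\rho)\). Together with (7), this gives
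\[
g^\top Mg=\frac\rho{1+\rho},\qquad|Mg|\le q^{-1/2},\qquad\rho\ge\frac{q|\theta-\theta_0|^2}{28}\ge\frac U{28}.
\]
By interlacing, at least \(k-1\) eigenvalues of \(S+gg^\top\) are at most \(28q\). Thus \(k/56\le\tau\le2k\).

The identity \(\mathbb E[\psi_i\psi_js^y_l]=\partial_l\big(g_ig_j+\delta_{ij}qv(\theta_i)\big)\) yields
\[
\mathbb E[J^0Ms^y]+\tfrac12K^0[M]=\tau g+\Gamma Mg+\xi,\qquad
\xi_i=qM_{ii}\Big(v'(\theta_i)+\tfrac32(\operatorname{sech}^2)'(\theta_i)\Big).
\]
Since \(qM_{ii}\le1\), we have \(|\xi|=O(\sqrt k)\). Consequently,
\[
\begin{aligned}
\mathcal LU&=-\tau\,g^\top Mg-(Mg)^\top\Gamma Mg-\xi\cdot Mg+\tfrac\tau2+O(1/Q)\\
&\le\tau\Big(\frac12-\frac\rho{1+\rho}\Big)+O\big(\sqrt{k/q}\big).
\end{aligned}
\]
If \(U\ge84\), then \(\rho\ge3\) and the first term is at most \(-k/224\). For \(q\) above an absolute constant, we conclude that \(\mathcal LU\le-2\beta\) when \(U\ge84\). Throughout the ball, \(\mathcal LU\le2k\) and \(g^\top F^{-1}g\le2\).

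Since \(\mathcal LV=\beta V\big(\mathcal LU+\frac\beta2g^\top F^{-1}g\big)\), it follows that \(\mathcal LV+\beta^2V\le\beta V(\mathcal LU+2\beta)\). This is nonpositive if \(U\ge84\), and at most \(\beta(2k+2\beta)e^{84\beta}\le e^k\) otherwise. In both cases,
\[
\mathcal LV+\beta^2V\le e^k. \tag{9}
\]

*Step 3: one generation at finite \(N\).* Let \(|\theta-\theta_0|\le r\). Each token has features of norm at most one, so the first four derivatives of \(\log p_\theta\) are \(O(\ell)\). Let hats denote sample averages, put \(\zeta=N^{-2/5}\), and define
\[
\mathcal E=\big\{|\hat s|\le\zeta,\ \|\hat J-F\|\le\zeta,\ \|\hat K-\bar K\|\le\zeta\big\}.
\]
Hoeffding's inequality, applied to each entry, gives
\[
\mathbb P(\mathcal E^c)\le6k^3\exp\big(-\Omega(N^{1/5}k^{-3}\ell^{-2})\big)\le e^{-N^{1/10}}
\]
for \(N\ge\ell^C\) with \(C\) large.

The gradient of the average log-likelihood at \(\theta+\Delta\) is
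\[
\hat s-\hat J\Delta-\tfrac12\hat K[\Delta\Delta^\top]+O(\ell|\Delta|^3). \tag{10}
\]
On \(\mathcal E\), its inner product with \(\Delta\) is negative on the sphere \(|\Delta|=2\zeta\). By strict concavity, the global maximizer \(\theta+\Delta\) exists and has \(|\Delta|<2\zeta\le r_0\). Put
\[
\Delta_1=F^{-1}\hat s,\qquad\Delta_2=-F^{-1}\Big((\hat J-F)\Delta_1+\tfrac12\bar K[\Delta_1\Delta_1^\top]\Big).
\]
Setting (10) to zero gives \(\Delta=\Delta_1+O(\ell\zeta^2)\). Substituting this back gives \(\Delta=\Delta_1+\Delta_2+O(\ell^2\zeta^3)\).

Within distance \(2\zeta\) of \(\theta\), the first three derivatives of \(V\) are at most \(\ell^{O(1)}V(\theta)\). Hence, on \(\mathcal E\),
\[
V(\theta+\Delta)\le V+\nabla V\cdot(\Delta_1+\Delta_2)+\tfrac12\Delta_1^\top\nabla^2V\Delta_1+\ell^{O(1)}N^{-6/5}V,
\]
with the right side evaluated at \(\theta\). That side is bounded in absolute value by \(\ell^{O(1)}V\) for every sample. Including \(\mathcal E^c\) in its expectation therefore costs at most \(\ell^{O(1)}e^{-N^{1/10}}V\). Independence of the sequences gives
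\[
\mathbb E\Delta_1=0,\qquad\mathbb E[\Delta_1\Delta_1^\top]=F^{-1}/N,\qquad\mathbb E\Delta_2=b/N.
\]
For \(C\) large, the two error terms total at most \(\beta^2V/N\). By (9),
\[
\mathbb E[V(\theta+\Delta)\mathbf 1_{\mathcal E}]\le V(\theta)+e^k/N. \tag{11}
\]

*Step 4: the exit time.* Let \(Y_t=V(\theta_t)\), with two stopping rules. If \(\mathcal E\) fails in a generation, set \(Y\) to zero from then on. If instead \(\theta_t\) first leaves the ball of radius \(r\), freeze \(Y\) at that value. By (11), \(\mathbb EY_T\le1+Te^k/N\).

At such an exit, (7) gives \(Y\ge e^{Qr^2/1200}\). By Markov's inequality and a union bound, the probability that either rule applies by time \(T\) is at most
\[
(1+Te^k/N)e^{-Qr^2/1200}+Te^{-N^{1/10}}.
\]
For \(qr^2\ge2400\) and \(N\ge\ell^C\), this is at most \(2(1+T/N)e^{-Qr^2/2400}\).

Finally, (8) gives \(J\preceq3qI+\psi\psi^\top\) at every weight, and \(\mathbb E_{\theta_0}[\psi\psi^\top]=15qI\). Taylor's theorem yields \(\mathrm{KL}(p_{\theta_0}\|p_\theta)\le9q|\theta-\theta_0|^2\). The bound on token means follows from \(|\theta_i|<3/4\) and \(\tanh(3/4)<2/3\). ∎

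### B.3 Proof of the Theorem in Section 5

Constants here depend on the feature spaces and on \(W\), and may change between occurrences.

**Lemma B.3 (Fitted probabilities are not too small).** *If \(\hat r\) is an empirical distribution of \(N\ge2\) points, every nonzero probability of \(p=\Pi_j\hat r\) is at least \(N^{-C}\).*

*Proof.* For each \(V_j\)-face \(G\), fix \(f_G\in V_j\) that vanishes on \(G\) and is at least \(1\) elsewhere. Choose \(0<a\le1/|\mathcal X|\) such that \(a\sum_xf_G(x)<1\) for every \(G\).

Let \(E=\{x:p(x)\ge a/N\}\), which is nonempty, and let \(G\) be the smallest \(V_j\)-face containing \(E\). Then \(\hat r(f_G)=p(f_G)<1/N\), so every sample point lies in \(G\). By Appendix A.2, \(G\) is the support of \(p\).

Let \(\nu_E\) be uniform on \(E\). The distribution \(\Pi_j\nu_E\) also has support \(G\). Its nonzero probabilities are at least some \(c>0\), because there are finitely many sets \(E\). On \(G\), the function \(f=-\log p\) is nonnegative and agrees with an element of \(V_j\). For \(x\in G\), therefore,
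\[
cf(x)\le(\Pi_j\nu_E)(f)=\nu_E(f)\le\log(N/a).\qquad∎
\]

**Proof of Theorem 5.1(a).** Let \(G_t\) be the smallest common face containing the supports of all models. By Appendix A.2, \(G_t\) is nonincreasing. It suffices to bound by \(N^C\) the expected time spent at each nonrigid value \(G\), from time \(1\) onward.

Choose a nonconstant \(f:G\to[0,1]\) in \(\bigcap_j(V_j|_G)\), and let \(\pi\) be the stationary distribution of \(W\). Once \(G_t=G\), moment matching makes
\[
Z_t=\sum_j\pi_jp_{j,t}(f)
\]
a martingale in \([0,1]\) at all later times. Its total expected quadratic variation is at most \(1\). With \(r_j=\sum_lW_{jl}p_{l,t}\), the conditional variance of its next increment is
\[
N^{-1}\sum_j\pi_j^2\operatorname{Var}_{r_j}(f). \tag{12}
\]

Call a generation *complete* if, for each \(j\), the sample of model \(j\) contains every point in the support of \(r_j\). By Lemma B.3, this has conditional probability at least \(N^{-C}\) when \(N\ge|\mathcal X|\).

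Choose \(t_0\) such that \(W^{t_0}\) has positive entries, and let \(S\) be the current union of supports. After \(t_0\) complete generations, every support contains \(S\). After one more, the support of model \(j\) contains the smallest \(V_j\)-face containing \(S\). So the union grows strictly unless it is already a common face.

Starting from \(G_t=G\), a run of \(t_1=(|\mathcal X|+1)(t_0+1)\) complete generations therefore makes every support equal to \(G\). At that point (12) is at least \(N^{-C}\), again by Lemma B.3.

Divide time into blocks of length \(t_1+1\). Each block that starts with \(G_t=G\) contributes at least \(N^{-C}\) to the conditional expected quadratic variation. The expected number of such blocks is thus at most \(N^C\). ∎

**Proof of Theorem 5.1(b).** All models remain supported on \(G\). Let \(\nu\) be uniform on \(G\). By the implicit function theorem, \(\Pi_j\) is smooth near \(\nu\) among distributions on \(G\). It fixes \(\nu\). By moment matching, its derivative there is the orthogonal projection \(P_j\) onto the centered functions in \(V_j|_G\).

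Consider the noiseless update \(\Phi(p)_j=\Pi_j(\sum_lW_{jl}p_l)\). Its derivative at \(\boldsymbol\nu=(\nu,\dots,\nu)\) is \(PW\), where \(P=\bigoplus_jP_j\). In the norm \((\sum_j\pi_j|\xi_j|^2)^{1/2}\), the map \(W\) is nonexpansive and \(P\) is an orthogonal projection.

Suppose that \(PW\xi=z\xi\) with \(|z|=1\) and \(\xi\ne0\). Equality of norms forces \(PW\xi=W\xi\). By the Perron–Frobenius theorem, \(z=1\) and all the \(\xi_j\) are equal. Their common value is centered and lies in the range of every \(P_j\), so it vanishes by rigidity. This contradiction shows that \(PW\) has spectral radius below \(1\).

Hence there are a norm and \(a>0\) such that \(\Phi\) maps every sufficiently small ball of radius \(r\) around \(\boldsymbol\nu\) into the ball of radius \((1-a)r\). Fix such a ball inside the prescribed total variation neighborhood. By Hoeffding's inequality and smoothness of the \(\Pi_j\), the actual update differs from \(\Phi\) by more than \(ar\) with probability at most \(e^{-2cN}\), uniformly on this ball, for large \(N\). A union bound over \(e^{cN}\) generations completes the proof. ∎

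### B.4 Proofs of Theorems in Section 6

**Proof of Theorem 6.1.** Fix \(j\) and condition on the past. The function
\[
\nu(x)=e^{-R_j}\sup_{p\in\mathcal Q_j}\prod_ip(x_i)
\]
is a probability distribution on \(\mathcal X^{N_j}\). For the training sample \(X\), condition (T3) gives \(N_jH(p_{j,t+1})\ge-\log\nu(X)-R_j\). By Gibbs' inequality and independence,
\[
\mathbb E[-\log\nu(X)]\ge m_jH^*+\sum_ln_{jl}H(p_{l,t}).
\]
Taking expectations gives \(e_{t+1}\le We_t+(R_j/N_j)_j\). The matrix \(W\) is substochastic, and every index leads to a row with sum below \(1\). Thus \(\sum_sW^s=(I-W)^{-1}\). Since \(R_j\ge0\), iteration proves the claim. ∎

**Sharpness of Theorem 6.1.** Fit \(k\) independent \(\pm1\) bits by their sample means, with \(p^*\) uniform. Entropy equals training loss, and there are \((N+1)^k\) possible fits, so \(R\le k\log(N+1)\). With \(\alpha=m/N\), the mean \(\mu_t\) of one bit satisfies
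\[
\mathbb E\mu_{t+1}^2=(1-\alpha)^2\,\mathbb E\mu_t^2+\frac{1-(1-\alpha)\mathbb E\mu_t^2}N.
\]
The limit is \(1/(N(2\alpha-\alpha^2)+1-\alpha)\ge1/(2m+1)\). By Pinsker's inequality, each bit has entropy deficit at least \(\mu_t^2/2\). The total expected deficit is therefore at least \(k/(4m+2)\) in the limit. ∎

**Proof of Theorem 6.2.** Given the past,
\[
\mathbb E[L_t(\theta_t)]=(1-\alpha)H_t+\alpha\big(H^*+\mathrm{KL}(p^*\|p_{\theta_t})\big).
\]
Apply Lemma B.1 with \(O\) the set of synthetic samples, so that \(A_O=(1-\alpha)A\). Together with (T1) and (T2), it gives
\[
\mathbb EH_{t+1}\le\mathbb EH_t+\alpha\,\mathbb E\big[\mathrm{KL}(p^*\|p_{\theta_t})+H^*-H_t\big]-\frac{(1-\varepsilon)(1-\alpha)}{2N}\mathbb ED_t+2\eta_t.
\]
Sum over \(t<T\), use \(H_T\ge0\), and divide by \(\alpha T\). ∎
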